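\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,algorithm,algpseudocode,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adapt}{adapt}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Optimal Approximation of Min-max-min Robust Optimization and K-Adaptability under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In min-max-min robust optimization, $k$ solutions of a binary problem are prepared, and the cheapest one is used once the costs are known. The standard test case is a budgeted uncertainty set with budget $\Gamma$, in which no cost exceeds its nominal value by more than a fraction $\beta$. We determine how well this problem can be approximated with a solver for the deterministic problem. For every $k$ the best possible ratio is the solution $\rho$ of $\rho=1+\beta\,\E(B_k-\rho)_+$, where $B_k$ is binomial with parameters $k$ and $1/k$. For deviations of $50\%$ it is $10/9$ for $k=2$ and rises to $1+1/(3e-2)\approx1.162$. Any better ratio requires exponentially many solver calls, and is NP-hard for a polynomially solvable deterministic problem. We also prove that the known largest-weights heuristic is within a factor $1+\beta\Gamma/k$ of the fully adaptive optimum in every dimension. This bound is sharp, and it leads to an approximation scheme for all $k$ when $\beta\Gamma$ is bounded. Finally, we derive the sharp policy bound and the optimal approximation ratio for $k$-adaptability.

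\smallskip\noindent
\textit{Robust Optimization, Min-max-min, K-adaptability, Budgeted Uncertainty, Hardness of Approximation}
\end{abstract}

\section{Introduction}
Routes, supply plans and evacuation plans often have to be approved before their costs are known. A planner can then prepare a short list of plans and choose among them later. We start from a deterministic problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in X}c^\top x,\qquad \emptyset\ne X\subseteq\{0,1\}^n,
\end{equation}
whose cost vector lies in an uncertainty set $U$. The \emph{min-max-min robust problem} of Buchheim and Kurtz \cite{BK} asks for the list of $k$ solutions with the best worst case. If a first-stage decision is added, one obtains the \emph{$k$-adaptability problem} \cite{BC,HKW}.

For $k\ge n$ the min-max-min problem reduces to \eqref{eq:P}. For smaller $k$ it was proposed in \cite{BK} to solve the case $k=n$ and keep the $k$ solutions of largest weight. Kurtz \cite{Kurtz} proved the first guarantee for this heuristic, the ratio $1+\tilde M(n)\frac{n-k}{k+1}$. Here $\tilde M(n)\ge1$ depends on the spread of the costs and of the solution sizes. A later additive bound for nonlinear objectives is proportional to $\ln((n_\xi+1)/k)$, where $n_\xi$ is the dimension of the uncertainty \cite{Kurtz2}.

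The recurring example in \cite{Kurtz} is a budgeted uncertainty set with deviations of at most $50\%$, for which the ratio $2.5$ is derived at $k=n/2$. All experiments there also use budgeted sets, with relative deviations of at most $\beta\in\{\frac14,\frac12,1\}$. The observed min-max-min gaps are far smaller than the guarantee, and they vanish long before $k$ reaches $n$. This raises the question of what the true approximation ratio for this class is. Solving the nominal problem gives the ratio $1+\beta$. We are not aware of a better constant that holds for all $X$, $k$ and $\Gamma$, or of any approximation threshold in terms of $\beta$.

Earlier work on budgeted sets concentrates on exact methods. The case $k=1$ reduces to $n+1$ deterministic problems \cite{BS}. For fixed $k$ the problem splits into polynomially many subproblems \cite{CGKP,CG}, and their number was recently reduced to the optimal order by Tan and Gao \cite{TG}. These subproblems still couple the $k$ solutions. For $k=2$, Chassein and Goerigk \cite{CG} solve them for several special structures and prove NP-hardness for shortest paths. Oracle lower bounds for classical robust problems with other uncertainty sets are due to Buchheim \cite{Buchheim}.

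Several of our tools have known origins. Independent rounding for convex costs, with a loss governed by a Poisson variable, is due to Makarychev and Sviridenko \cite{MS}; see \cite{BFF} for Poisson thresholds in coverage problems. The factor of \cite{MS} is infinite for the functions $(t-\theta)_+$ that arise here. We avoid this by raising $\theta$ and charging the remaining loss to the nominal costs. The split of a load into a truncated and an exceptional part follows \cite{KRT}. Our lower bound contrasts a partition with nearly independent sets, as in Feige \cite{Feige}. It is turned into NP-hardness by the list-decoding method of Dobzinski and Vondr\'ak \cite{DV}.

\paragraph*{Contributions}
\begin{itemize}
\item We show that the largest-weights heuristic is within a factor $1+\beta\min\{1,\Gamma/k\}$ of the optimal value for $k=n$. No smaller factor holds in all dimensions (Theorem~\ref{thm:gap}).
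\item For bounded $\beta\Gamma$ we obtain an approximation scheme with $k$ as part of the input (Theorem~\ref{thm:ptas}).
\item For arbitrary budgets we give a deterministic algorithm with an explicit ratio $\rho_k(\beta)$ (Theorem~\ref{thm:upper}).
\item We prove that $\rho_k(\beta)$ is optimal for every $k$ and $\beta$, both unconditionally for oracle algorithms and, unless $\mathrm P=\mathrm{NP}$, for explicit instances (Theorem~\ref{thm:lower}).
\item We show that $\lceil\beta\Gamma/\eps\rceil$ policies approximate the two-stage robust problem within $1+\eps$, and that the optimal ratio for $k$-adaptability is $(1+\beta)/(1+\beta/k)$ (Corollary~\ref{cor:policies} and Theorem~\ref{thm:adapt}).
\end{itemize}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:mmm} treats the min-max-min problem, Section~\ref{sec:adapt} treats $k$-adaptability, and Section~\ref{sec:concl} concludes.

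\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$ and $\Lambda_k=\{\lambda\in\R^k_+:\sum_i\lambda_i=1\}$. The elements of $[n]$ are called items. Sets of items are identified with their incidence vectors, and $c(P)=\sum_{j\in P}c_j$. For a random variable $B$ and an event $A$ we put $\E[B;A]=\E[B\1_A]$.

\subsection{Min-max-min robust optimization with a budget}
Throughout, the uncertainty set is
\[
U=\Big\{c\in\R^n:\ c_j=\bar c_j+\delta_j\Delta_j,\ \ \delta\in[0,1]^n,\ \ \sum_j\delta_j\le\Gamma\Big\},\qquad 0\le\Delta\le\beta\bar c,
\]
with rational data and $\beta,\Gamma>0$. For $k\in[n]$ we consider
\begin{equation}\label{eq:M}\tag{M$^3(k)$}
\opt(k)=\min_{x^1,\dots,x^k\in X}\val(x^1,\dots,x^k),\qquad \val(x^1,\dots,x^k)=\max_{c\in U}\min_{i\in[k]}c^\top x^i .
\end{equation}
On $\R^n_+$ the function $f(y)=\max_{c\in U}c^\top y$ is convex, monotone and positively homogeneous. Linear programming duality gives
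\begin{equation}\label{eq:F}
f(y)=\min_{\theta\ge0}F(y,\theta),\qquad F(y,\theta)=\bar c^\top y+\Gamma\theta+\sum_j(\Delta_jy_j-\theta)_+ ,
\end{equation}
and the minimum is attained at $0$ or at one of the numbers $\Delta_jy_j$. By the minimax theorem,
\begin{equation}\label{eq:val}
\val(x^1,\dots,x^k)=\min_{\lambda\in\Lambda_k}f\Big(\sum_i\lambda_ix^i\Big),
\end{equation}
so the value of a list is computed by a linear program.

An \emph{oracle} returns an optimal solution of \eqref{eq:P} for any rational $c$. An algorithm is \emph{oracle-polynomial} if it runs in polynomial time when each call counts as one step. It has \emph{ratio} $\alpha$ if its list has value at most $\alpha\opt(k)$. We use two known facts. First, $\opt(n)=\min_{y\in\conv X}f(y)$, and (M$^3(n)$) is solvable in oracle-polynomial time \cite{BK}. Second, in oracle-polynomial time one can separate over $\conv X$ and write any rational point of $\conv X$ as a convex combination of points of $X$ \cite{GLS}.

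\subsection{Two-stage problems and $k$-adaptability}
In the two-stage setting, $X$ is a finite set of first-stage decisions with costs $d^\top x\ge0$. Each $x\in X$ has a nonempty set $Y(x)\subseteq\{0,1\}^n$ of second-stage policies. We put
\begin{align*}
\opt(2RO)&=\min_{x\in X}\Big(d^\top x+\max_{\xi\in U}\min_{y\in Y(x)}\xi^\top y\Big),\\
\adapt(k)&=\min_{x\in X,\ y^1,\dots,y^k\in Y(x)}\big(d^\top x+\val(y^1,\dots,y^k)\big).
\end{align*}
Here the deterministic problem is to minimize $d^\top x+\xi^\top y$ over $x\in X$ and $y\in Y(x)$ for a given vector $\xi$, with $d$ fixed.

\section{Approximating the min-max-min problem}\label{sec:mmm}
This section answers three questions.
\begin{enumerate}[RQ1.]
\item How many solutions does the largest-weights heuristic need under budgeted uncertainty?
\item Which ratio can be achieved for arbitrary $k$ and $\Gamma$?
\item Is this ratio the best possible?
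\end{enumerate}

\subsection{A dimension-free guarantee}
Algorithm~\ref{alg:weights} is the heuristic of \cite{BK,Kurtz}, with its second step dualized by \eqref{eq:F}. Our only additional requirement is that this step returns a vertex, as the simplex method does.

\begin{algorithm}[ht]\caption{Largest-weights heuristic \cite{BK,Kurtz}}\label{alg:weights}
\begin{algorithmic}[1]
\State Solve (M$^3(n)$) and obtain $x^1,\dots,x^n$.
\State Find an optimal vertex $(\lambda,\theta,p)$ of
\[
\min\Big\{\sum_i\lambda_i\bar c^\top x^i+\Gamma\theta+\sum_jp_j:\ p_j\ge\Delta_j\sum_i\lambda_ix^i_j-\theta\ \ \forall j,\ \ p\ge0,\ \theta\ge0,\ \lambda\in\Lambda_n\Big\}.
\]
\State \textbf{Return} $k$ solutions $x^i$ with the largest weights $\lambda_i$.
\end{algorithmic}
\end{algorithm}

The key observation is that a vertex which mixes many solutions has a small threshold $\theta$.

\begin{lemma}\label{lem:vertex}
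Let $S=\{i:\lambda_i>0\}$ and $s=|S|$. If $s\ge2$, then $s\theta\le\beta\opt(n)$.
\end{lemma}
\begin{proof}
There is nothing to prove for $\theta=0$, so let $\theta>0$. Put $x=\sum_i\lambda_ix^i$ and $T=\{j:\Delta_jx_j=\theta\}$. By optimality, $p_j=(\Delta_jx_j-\theta)_+$ and $f(x)=\opt(n)$.

Suppose that $|T|<s$. The system
\[
\sum_{i\in S}\lambda'_i=0,\qquad \Delta_j\sum_{i\in S}\lambda'_ix^i_j=\theta'\quad(j\in T)
\]
has at most $s$ equations in $s+1$ unknowns, and hence a nonzero solution. Move $(\lambda,\theta)$ by a small positive or negative multiple of this solution, keeping $p_j=(\Delta_jx_j-\theta)_+$. The difference $\Delta_jx_j-\theta$ stays zero for $j\in T$ and keeps its sign for $j\notin T$, so $p$ changes affinely. The vertex is then the midpoint of two distinct feasible points, a contradiction.

Therefore $s\theta\le|T|\theta\le\Delta^\top x\le\beta\bar c^\top x\le\beta\opt(n)$.
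\end{proof}

\begin{theorem}\label{thm:gap}
For every $k\in[n]$, the list returned by Algorithm~\ref{alg:weights} has value at most
\[
\Big(1+\beta\min\Big\{1,\frac\Gamma k\Big\}\Big)\opt(n).
\]
For all $\beta$, $\Gamma$ and $k$, this factor is the supremum of $\opt(k)/\opt(n)$ over all instances.
\end{theorem}
\begin{proof}
We keep the notation above. If $s\le k$, the list has value $\opt(n)$, so assume $s>k$. Choose $c^*\in U$, given by $\delta^*$, with $\min_i(c^*)^\top x^i=\opt(n)$. Since $(c^*)^\top x\le f(x)=\opt(n)$, we have
\begin{equation}\label{eq:equal}
(c^*)^\top x^i=\opt(n)\qquad\text{for all }i\in S.
\end{equation}
In particular $(c^*)^\top x=F(x,\theta)$. On the other hand,
\[
(c^*)^\top x\le\bar c^\top x+\Gamma\theta+\sum_j\delta^*_j(\Delta_jx_j-\theta)_+ .
\]
Hence $\delta^*_j=1$ whenever $\Delta_jx_j>\theta$.

The $k$ largest weights sum to at least $k/s$. Normalizing them gives a convex combination $y$ of the returned solutions with $y\le\frac skx$. By \eqref{eq:equal}, $(c^*)^\top y=\opt(n)$. For any $c\in U$, given by $\delta$, we obtain
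\[
c^\top y-\opt(n)=\sum_j(\delta_j-\delta_j^*)\Delta_jy_j\le\sum_{j:\,\Delta_jx_j\le\theta}\delta_j\Delta_jy_j\le\frac{\Gamma s\theta}{k}\le\frac{\beta\Gamma}{k}\opt(n),
\]
where the last step is Lemma~\ref{lem:vertex}. Moreover $c\le(1+\beta)c^*$, so $c^\top y\le(1+\beta)\opt(n)$. The upper bound now follows from \eqref{eq:val}.

For sharpness, let $X$ consist of the $n$ unit vectors, and let $\bar c=\1$ and $\Delta=\beta\1$. By convexity and symmetry it is optimal to mix $k$ distinct unit vectors uniformly. Thus $\opt(k)=1+\beta\min\{1,\Gamma/k\}$, while $\opt(n)\to1$ as $n\to\infty$.
\end{proof}

\paragraph*{Ranges for $k$}
Algorithm~\ref{alg:weights} has ratio $1+\eps$ for all $k\ge\beta\Gamma/\eps$. For $\beta=\frac12$ and $\Gamma=2$, twenty solutions are within $5\%$ of full adaptivity, for every problem \eqref{eq:P} and every $n$. The bound of \cite{Kurtz} certifies this accuracy only if $k$ is at least about $0.95n$, although it can be the better bound when $k$ is very close to $n$.

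\paragraph*{Complexity}
If $\beta\Gamma$ is bounded, the remaining values of $k$ can be handled by enumeration.

\begin{theorem}\label{thm:ptas}
Fix $\eps>0$ and an upper bound on $\beta\Gamma$. Then \eqref{eq:M}, with $k$ part of the input, has an oracle-polynomial algorithm with ratio $1+\eps$.
\end{theorem}
\begin{proof}
Let $K=\lceil\beta\Gamma/\eps\rceil$. For $k\ge K$ use Theorem~\ref{thm:gap}. For $k<K$, let $\hat y=\sum_i\lambda_i\hat x^i$ be a convex combination of $k$ solutions with $f(\hat y)=\opt(k)$. Let $H_i$ consist of $K$ items of $\hat x^i$ with the largest deviations, and let $\tau_i$ be the smallest deviation in $H_i$. If $\hat x^i$ has fewer than $K$ items, put $H_i=\hat x^i$ and $\tau_i=0$. In both cases $K\tau_i\le\beta\bar c^\top\hat x^i$.

We try all $n^{O(K^2)}$ choices of $(H_1,\dots,H_k)$ and keep the best list found. For each $i$, one oracle call with penalty costs finds a solution $x^i$ of least nominal cost among those that avoid all items $j\notin H_i$ with $\Delta_j>\tau_i$, if there is one. For the correct choice, $\hat x^i$ avoids these items. Hence $\bar c^\top x^i\le\bar c^\top\hat x^i$, and $\Delta_jx^i_j\le\Delta_j\hat x^i_j+\tau_i$ for all $j$. It follows that
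\[
f\Big(\sum_i\lambda_ix^i\Big)\le f(\hat y)+\Gamma\sum_i\lambda_i\tau_i\le f(\hat y)+\frac{\beta\Gamma}K\bar c^\top\hat y\le(1+\eps)\opt(k).\qedhere
\]
\end{proof}

\subsection{An approximation algorithm for arbitrary budgets}
For $\Gamma\ge k$, Theorem~\ref{thm:gap} shows that a comparison with $\opt(n)$ cannot improve on the trivial ratio $1+\beta$. We therefore need a relaxation that depends on $k$.

\paragraph*{The ratio}
Let $B_k\sim\Bin(k,1/k)$, and let $B_\infty$ be Poisson with mean $1$. Put $\psi_k(t)=\E(B_k-t)_+$. This function is continuous and nonincreasing, so the equation
\begin{equation}\label{eq:rho}
\rho=1+\beta\,\psi_k(\rho)
\end{equation}
has a unique solution $\rho_k(\beta)\ge1$. Table~\ref{tab:rho} lists some values.

\begin{table}[ht]\centering
\begin{tabular}{c|ccccc|c}
$\beta$&$k=1$&$k=2$&$k=3$&$k=4$&$k=\infty$&$1+\beta$\\\hline
$1/4$&$1$&$1.059$&$1.070$&$1.074$&$1.086$&$1.25$\\
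$1/2$&$1$&$1.111$&$1.131$&$1.140$&$1.162$&$1.5$\\
$1$&$1$&$1.200$&$1.235$&$1.251$&$1.291$&$2$
\end{tabular}
\caption{The optimal ratio $\rho_k(\beta)$, rounded, for the deviation levels used in \cite{Kurtz}.}\label{tab:rho}
\end{table}

\begin{lemma}\label{lem:binomial}
Let $Z$ be a sum of $k$ independent random variables with values in $[0,\theta]$, and let $\mu=\E Z$. Then for all $t\ge0$,
\[
\E(Z-t\theta)_+\le(\mu-\theta)_++\psi_k(t)\min\{\mu,\theta\}.
\]
\end{lemma}
\begin{proof}
The case $\theta=0$ is trivial, so we scale to $\theta=1$. By convexity, replacing each summand by a Bernoulli variable with the same mean does not decrease $\E(Z-t)_+$. Among all sums of $k$ independent Bernoulli variables with a given mean, the binomial one maximizes the expectation of every convex function \cite[Theorem~3]{Hoeffding}. Hence $\E(Z-t)_+\le g(\mu/k)$, where $g(p)=\E(\Bin(k,p)-t)_+$.

We have $g(0)=0$. Also $g$ is convex, because $g''(p)$ is $k(k-1)$ times an average of second differences of $m\mapsto(m-t)_+$. For $\mu\le1$ this gives $g(\mu/k)\le\mu g(1/k)=\mu\psi_k(t)$.

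For $\mu>1$, use $(Z-t)_+\le(Z/\mu-t)_++(1-1/\mu)Z$ and apply the previous case to $Z/\mu$.
\end{proof}

\begin{proposition}\label{prop:rho}
For finite $k$,
\begin{equation}\label{eq:max}
\rho_k(\beta)=\max_{r\in[k]}\frac{1+\beta\,\E[B_k;B_k\ge r]}{1+\beta\Pr[B_k\ge r]} .
\end{equation}
The sequence $\rho_k(\beta)$ is nondecreasing in $k$ and converges to $\rho_\infty(\beta)$. For $\beta\le9$,
\[
\rho_\infty(\beta)=1+\frac{\beta}{e+(e-2)\beta}.
\]
\end{proposition}
The proof is a short calculation and is given in the Appendix.

\paragraph*{Relaxation and rounding}
Fix weights $\lambda\in\Lambda_k$ and a threshold $\theta\ge0$. Split $\lambda_i\Delta_j$ into $a_{ij}=\min\{\lambda_i\Delta_j,\theta\}$ and $b_{ij}=(\lambda_i\Delta_j-\theta)_+$. For $z=(z^1,\dots,z^k)\in(\conv X)^k$ define
\[
L_{\lambda,\theta}(z)=\underbrace{\sum_i\lambda_i\bar c^\top z^i}_{C(z)}+\Gamma\theta+\underbrace{\sum_{i,j}b_{ij}z^i_j+\sum_j\Big(\sum_ia_{ij}z^i_j-\theta\Big)_+}_{R(z)} .
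\]
On binary points this is the true objective:
\begin{equation}\label{eq:exact}
L_{\lambda,\theta}(x^1,\dots,x^k)=F\Big(\sum_i\lambda_ix^i,\theta\Big)\qquad\text{for }x^1,\dots,x^k\in X.
\end{equation}
To see this, fix an item $j$. If $b_{ij}=0$ for all $i$ with $x^i_j=1$, its terms on the two sides are identical. Otherwise $a_{ij}=\theta$ for one such $i$, and the item contributes $\sum_i\lambda_i\Delta_jx^i_j-\theta$ both to $R$ and to the sum in \eqref{eq:F}.

\begin{algorithm}[ht]\caption{Independent rounding}\label{alg:round}
\textbf{Input:} $k$, $U$, an oracle for $X$, and a finite candidate set $\mathcal C\subset\Lambda_k\times\R_+$
\begin{algorithmic}[1]
\ForAll{$(\lambda,\theta)\in\mathcal C$}
\State Compute a minimizer $z$ of $L_{\lambda,\theta}$ over $(\conv X)^k$.
\State Write each $z^i$ as a convex combination of points of $X$.
\State Draw $x^1,\dots,x^k$ independently from these $k$ distributions.
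\EndFor
\State \textbf{Return} the list of smallest value.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $\rho=\rho_k(\beta)$. In every iteration of Algorithm~\ref{alg:round}, the vector $y=\sum_i\lambda_ix^i$ satisfies $\E F(y,\rho\theta)\le\rho L_{\lambda,\theta}(z)$.
\end{lemma}
\begin{proof}
Put $\mu_j=\sum_ia_{ij}z^i_j$. For every item,
\[
(\Delta_jy_j-\rho\theta)_+\le\sum_ib_{ij}x^i_j+\Big(\sum_ia_{ij}x^i_j-\rho\theta\Big)_+ .
\]
The variables $a_{ij}x^i_j$, $i\in[k]$, are independent and lie in $[0,\theta]$. Lemma~\ref{lem:binomial} therefore gives
\[
\E F(y,\rho\theta)\le C(z)+\rho\Gamma\theta+R(z)+\psi_k(\rho)\sum_j\mu_j .
\]
Since $a_{ij}\le\beta\lambda_i\bar c_j$, we have $\sum_j\mu_j\le\beta C(z)$. By \eqref{eq:rho}, the right-hand side is at most $\rho C(z)+\rho\Gamma\theta+R(z)\le\rho L_{\lambda,\theta}(z)$.
\end{proof}

It remains to choose $\mathcal C$. The optimal weights need not be uniform, and for large $k$ a grid in $\Lambda_k$ is too big. We use a standard geometric rounding of sorted vectors; compare \cite{CS}.

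\begin{lemma}\label{lem:net}
Let $\eps\in(0,\frac12]$ and $Q=\lceil k/\eps\rceil$. One can enumerate a set $\mathcal C$ of $nQ^{O(1/\eps)}$ pairs $(\lambda,\theta)$ with the following properties. Each $\lambda$ has a common denominator at most $Q$. For some pair and some $x^1,\dots,x^k\in X$,
\[
F\Big(\sum_i\lambda_ix^i,\theta\Big)\le\frac{(1+\eps)^2}{1-\eps}\opt(k).
\]
\end{lemma}
\begin{proof}
Let $G=\{\lceil(1+\eps)^t\rceil:t=0,1,\dots\}\cap[Q]$. Rounding a number in $[Q]$ down to $G$ loses at most a factor $1+\eps$.

Choose $x^i$ and $\lambda^*_1\ge\dots\ge\lambda_k^*$ with $f(\sum_i\lambda^*_ix^i)=\opt(k)$. The Young diagram with row lengths $\lfloor Q\lambda^*_i\rfloor$ has at least $Q-k\ge(1-\eps)Q$ cells. Round its nonzero row lengths down to $G$, and then round its column heights down to $G$. The second step creates no new nonzero row length.

Let $\nu_1,\dots,\nu_k$ be the final row lengths and $W=\sum_i\nu_i$. Then $\nu\le Q\lambda^*$ and $(1-\eps)(1+\eps)^{-2}Q\le W\le Q$. So $\lambda=\nu/W$ satisfies $\lambda\le\frac{(1+\eps)^2}{1-\eps}\lambda^*$. By monotonicity and homogeneity, $f(\sum_i\lambda_ix^i)$ obeys the claimed bound. The minimum in \eqref{eq:F} is attained at some $\theta=\Delta_jm/W$ with $j\in[n]$ and $m\in\{0,\dots,W\}$.

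The boundary of the final diagram is a monotone path in the grid $(G\cup\{0\})^2$, and there are at most $4^{|G|}=Q^{O(1/\eps)}$ such paths. We enumerate those with at most $k$ rows and between $1$ and $Q$ cells, together with the above values of $\theta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $k$, Problem \eqref{eq:M} has a deterministic oracle-polynomial algorithm with ratio $\rho_k(\beta)$. If $k$ is part of the input, the same holds with ratio $(1+\eps)\rho_k(\beta)$ for every fixed $\eps>0$. In both cases $\beta$ and $\Gamma$ are part of the input.
\end{theorem}
\begin{proof}
For $k$ in the input, take $\mathcal C$ from Lemma~\ref{lem:net} with a suitably smaller $\eps$.

For fixed $k$ we use the candidates of \cite{TG}. These are the vertices of the subdivision of $\Lambda_k\times[0,\max_j\Delta_j]$ by the hyperplanes $\Delta_j\sum_{i\in I}\lambda_i=\theta$, for $j\in[n]$ and $I\subseteq[k]$. There are polynomially many. For any list, $F(\sum_i\lambda_ix^i,\theta)$ is affine on each cell, so an optimal list attains $\opt(k)$ at one of them.

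By \eqref{eq:F}, \eqref{eq:val}, \eqref{eq:exact} and Lemma~\ref{lem:round}, in both cases some iteration achieves the claimed ratio in expectation. Step~2 is a linear program with $n$ auxiliary variables over a product of $k$ copies of $\conv X$. Thus Steps~2 and~3 are oracle-polynomial.

To remove the randomness, fix $x^1,\dots,x^k$ one after the other without increasing the conditional expectation of $F(y,\rho\theta)$. The number $\rho$ is rational by \eqref{eq:max}, and the expectation depends only on the distributions of the individual coordinates $y_j$. For fixed $k$, each $y_j$ takes at most $2^k$ values. For the candidates of Lemma~\ref{lem:net}, it takes at most $Q+1$ equally spaced values, and its distribution is computed by convolution.
\end{proof}

\subsection{Matching lower bounds}
\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $\beta>0$ and $1\le\alpha<\rho_k(\beta)$. The following statements hold even for $\bar c=\1$, $\Delta=\beta\1$ and integer $\Gamma$.
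\begin{enumerate}[a)]
\item Every randomized algorithm that accesses $X$ only through an oracle and achieves ratio $\alpha$ with probability at least $\frac12$ needs $2^{\Omega(n)}$ calls in the worst case, for infinitely many $n$.
\item There is a problem \eqref{eq:P}, solvable in polynomial time for all linear costs, for which it is NP-hard to approximate \eqref{eq:M} with ratio $\alpha$.
\end{enumerate}
\end{theorem}

For the rest of this section let $\bar c=\1$, $\Delta=\beta\1$, $\Gamma=\gamma n$ with $\gamma\in(0,1]$, and
\[
V=f\big(\tfrac1k\1\big)=\tfrac nk(1+\beta\gamma).
\]
If $X$ contains $k$ sets that partition the items, then $\opt(k)\le V$. We construct a family $X_0$ in which every list is poor, but which hides such a partition from linear objectives.

All our families are closed under taking supersets. For such a family, a problem with arbitrary costs is solved by setting the negative costs to zero and adding those items afterwards. So only nonnegative costs have to be examined.

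\begin{lemma}\label{lem:base}
There are constants $N\in\mathbb N$ and $\gamma,\sigma\in(0,1]\cap\mathbb Q$ with the following properties. For every multiple $n$ of $N$, the number $\gamma n$ is an integer, and there is a family $X_0\subseteq\{0,1\}^n$, closed under supersets, such that:
\begin{enumerate}[(i)]
\item Every list of $k$ members of $X_0$ has value greater than $\alpha V$.
\item Given $c\ge0$, one can compute in polynomial time a cheapest member of $X_0$ and a vector $w\in[0,1]^n$ such that every $P\subseteq[n]$ with $c(P)<\min_{x\in X_0}c^\top x$ satisfies
\begin{equation}\label{eq:bias}
w(P)<\tfrac1k\,w([n])-\sigma n .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r$ attain the maximum in \eqref{eq:max}. For $m\ge k$, let $\Omega$ be the family of $m$-element subsets of $[mk]$, and let $H=|\omega\cap[k]|$ for a uniformly random $\omega\in\Omega$. As $m\to\infty$, the law of $H$ converges to that of $B_k$. Hence we can fix $m$ and a rational $\eta\in(0,1)$ such that, with $\gamma=\Pr[H\ge r]$,
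\begin{equation}\label{eq:choice}
\frac{1+\beta\,\E[H;H\ge r]}{1+\beta\gamma}-(1+\beta)\eta>\alpha .
\end{equation}
Let $N$ be a multiple of $|\Omega|$ for which $\eta N/k$ is an integer. Put $h=\eta n/k$ and $\sigma=\eta^2/k^2$.

Give each item a type in $\Omega$, using all types equally often. For $t\in[mk]$, let $A_t$ be the set of items whose type contains $t$. Then $|A_t|=n/k$, and each item lies in exactly a $1/k$ fraction of the sets $A_t$. Let $X_0$ consist of all sets that contain all but at most $h$ items of some $A_t$.

(i) For distinct $t_1,\dots,t_k$, the function $\lambda\mapsto f(\sum_i\lambda_iA_{t_i})$ is convex. It is also symmetric, because permutations of $[mk]$ are realized by permutations of the items, which preserve $f$. Its minimum over $\Lambda_k$ is thus attained at uniform weights. Exactly $\Gamma$ items lie in at least $r$ of the $k$ sets, and the adversary raises the costs of these items. So the minimum equals $\frac nk(1+\beta\E[H;H\ge r])$.

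This is also a lower bound for lists with repetitions, since we may merge equal sets and add other sets with weight zero. Deleting at most $h$ items from each set lowers $f$ of any convex combination by at most $(1+\beta)h\le(1+\beta)\eta V$. Adding items does not lower it. Now (i) follows from \eqref{eq:choice}.

(ii) A cheapest member is found by deleting the $h$ most expensive items from each $A_t$ and comparing the results. Let $\tau$ be the $h$-th largest entry of $c$. If $\tau=0$, the minimum is zero and any $w$ will do. Otherwise put $w_j=\min\{c_j/\tau,1\}$, so that $w([n])\ge h$.

By averaging, some $A_t$ has $w(A_t)\le w([n])/k$. Its $h$ most expensive items carry at least an $\eta$ fraction of $w(A_t)$. Its other items have $c_j\le\tau$, and hence $c_j=\tau w_j$. Therefore
\[
\min_{x\in X_0}c^\top x\le\tau(1-\eta)\frac{w([n])}k\le\tau\Big(\frac{w([n])}k-\sigma n\Big).
\]
Since $c(P)\ge\tau w(P)$, inequality \eqref{eq:bias} follows.
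\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} a)]
Assign the items independently and uniformly to sets $P_1,\dots,P_k$. Let $X$ consist of $X_0$ and all supersets of the $P_i$. Then $\opt(k)\le V$. Fix an oracle for $X_0$, and let the oracle for $X$ give the same answer whenever that answer is optimal in $X$.

For a fixed query, the two oracles can differ only if some $P_i$ satisfies \eqref{eq:bias}, where $w$ belongs to the positive part of the query. By Hoeffding's tail bound this has probability at most $ke^{-2\sigma^2n}$.

Similarly, a fixed set $x\notin X_0$ belongs to $X$ with probability at most $ke^{-2\sigma^2n}$. Indeed, under the costs $\1-x$ every member of $X_0$ has positive cost, whereas a set $P_i\subseteq x$ has cost zero.

Consider an algorithm with at most $T$ calls. Fix its random bits and run it with the oracle for $X_0$, stopping it if it exceeds $T$ calls. Its queries and its output do not depend on the partition. With probability at least $1-(T+k)ke^{-2\sigma^2n}$, the run on $X$ is the same, and every output set outside $X_0$ is infeasible. By Lemma~\ref{lem:base}(i) the algorithm then fails. Success probability $\frac12$ therefore requires $T+k\ge e^{2\sigma^2n}/(2k)$.
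\end{proof}

For part b) we replace the random partition by an encoding of a satisfying assignment. We use the following consequence of the algorithm of Guruswami and Sudan \cite{GS}. Given a nonempty set $\mathcal R\subseteq\F_q^2$ and $\ell\ge1$, one can list all polynomials of degree at most $\ell$ whose graphs contain at least $2\sqrt{\ell|\mathcal R|}$ points of $\mathcal R$, in deterministic time polynomial in $q$ and $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} b)]
Let $\varphi$ be a SAT formula with $\ell$ variables. Let $q$ be the smallest prime with $q\ge\max\{k,256\ell/\sigma^4\}$. Partition $\F_q$ into sets $I_1,\dots,I_k$ whose sizes differ by at most one, and put $\pi_i=|I_i|/q\ge\frac1k-\frac1q$. Take $n=Nq^3$ items and label them by triples $(u,a,b)\in\F_q^3$, using each label $N$ times.

Identify a truth assignment with the polynomial $g$ over $\F_q$ of degree less than $\ell$ that has it as coefficient vector. Let $P_i(g)$ be the set of items whose label satisfies $ag(u)+b\in I_i$. For every $g$, the sets $P_1(g),\dots,P_k(g)$ partition the items. Let $X_\varphi$ consist of $X_0$ and all supersets of the sets $P_i(g)$ for which $g$ satisfies $\varphi$.

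If $\varphi$ is satisfiable, then $\opt(k)\le V$. Otherwise $X_\varphi=X_0$ and $\opt(k)>\alpha V$. So an algorithm with ratio $\alpha$ decides SAT. It remains to show that linear optimization over $X_\varphi$, given $\varphi$, takes polynomial time.

Let $c\ge0$, compute $w$ by Lemma~\ref{lem:base}(ii), and fix $i\in[k]$. Let $w_u(a,b)\in[0,1]$ be the average of $w$ over the items with label $(u,a,b)$. For $v\in\F_q$ put
\[
\chi_v(a,b)=\pi_i-\1_{\{av+b\in I_i\}},
\]
and let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform distribution on $\F_q^2$. For $v\ne v'$, the values $av+b$ and $av'+b$ are independent and uniform. Hence the functions $\chi_v$ are orthogonal, with squared norm $\pi_i(1-\pi_i)\le\frac14$. Bessel's inequality gives $\sum_v\langle w_u,\chi_v\rangle^2\le\frac14$ for every $u$. Thus the set
\[
\mathcal R=\{(u,v):\langle w_u,\chi_v\rangle\ge\sigma/4\},
\]
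which we can compute directly, has at most $4q/\sigma^2$ elements.

Suppose that $P_i(g)$ is cheaper than every member of $X_0$. By \eqref{eq:bias},
\[
\frac1q\sum_u\langle w_u,\chi_{g(u)}\rangle=\frac{\pi_iw([n])-w(P_i(g))}{n}>\sigma-\frac1q\ge\frac\sigma2 .
\]
Each inner product is at most $1$, so $(u,g(u))\in\mathcal R$ for more than $\sigma q/4$ values of $u$. The choice of $q$ ensures $\sigma q/4\ge2\sqrt{\ell|\mathcal R|}$. Hence $g$ appears in the list computed from $\mathcal R$.

We compute this list for each $i$ with $\mathcal R\neq\emptyset$ and keep the polynomials that encode satisfying assignments. Comparing their sets $P_i(g)$ with a cheapest member of $X_0$ gives an optimal solution over $X_\varphi$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:rho} determine the threshold when $k$ is not fixed.

\begin{corollary}
For fixed $\beta$, the infimum of the ratios that oracle-polynomial algorithms can guarantee for all $X$, $\Gamma$ and $k$ is $\rho_\infty(\beta)$. For deviations of at most $50\%$ it equals $1+\frac1{3e-2}$.
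\end{corollary}

\begin{remark}[Unbounded deviations]
Taking $r=k$ in \eqref{eq:max} shows that $\rho_k(\beta)\to k$ as $\beta\to\infty$. Conversely $\opt(1)\le k\opt(k)$, because the heaviest solution in a convex combination $y$ of $k$ solutions is at most $ky$. So for fixed $k$ and arbitrary nonnegative budgeted sets the optimal ratio is exactly $k$, and the classical robust solution attains it.
\end{remark}

\section{Approximating $k$-adaptability problems}\label{sec:adapt}
We now ask the corresponding questions in the presence of a first stage.
\begin{enumerate}[RQ1.]
\item How many policies are needed to approximate the two-stage robust problem?
\item What is the optimal ratio for the $k$-adaptability problem itself?
\end{enumerate}

\paragraph*{The number of policies}
The policy bounds in \cite{Kurtz,Kurtz2} grow with the dimension. Under budgeted uncertainty the dimension can be removed.

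\begin{corollary}\label{cor:policies}
For all $k$ we have $\adapt(k)\le(1+\beta\min\{1,\Gamma/k\})\opt(2RO)$, and no smaller factor holds in all dimensions. In particular, $\lceil\beta\Gamma/\eps\rceil$ policies give the factor $1+\eps$.
\end{corollary}
\begin{proof}
Let $x$ be optimal for the two-stage problem. By the minimax theorem, its second-stage value is $\min_{y\in\conv Y(x)}f(y)$. For $k\ge n$ this value is attained by $k$ policies. For $k<n$, apply Theorem~\ref{thm:gap} to $Y(x)$ and use $d^\top x\ge0$. Sharpness is inherited from the case without a first stage.
\end{proof}

\paragraph*{The optimal ratio}
Independent rounding is no longer available, since all policies must share one first-stage decision. In the worst case no efficient algorithm improves on a single policy.

\begin{theorem}\label{thm:adapt}
Let $\kappa=\frac{1+\beta}{1+\beta/k}$. Then $\adapt(1)\le\kappa\adapt(k)$, and ratio $\kappa$ is achieved by solving $n+1$ deterministic problems. For every fixed $k\ge2$ and $\beta>0$, any smaller ratio is NP-hard, even if $\Gamma=1$ and the deterministic problem is solvable in polynomial time.
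\end{theorem}
\begin{proof}
Let $x$ and $y=\sum_i\lambda_iy^i$ attain $\adapt(k)$. The function $D(y)=f(y)-\bar c^\top y$ is monotone and positively homogeneous. With $C=d^\top x+\bar c^\top y$ we have $\adapt(k)=C+D(y)$.

The sum $\sum_i\lambda_iD(y^i)$ is at most $\beta C$. It is also at most $kD(y)$, because $\lambda_iy^i\le y$. Average the values of the one-policy solutions $(x,y^i)$ with weights $\lambda_i$, and put $t=\frac{k-1}{k+\beta}$. This gives
\[
\adapt(1)\le C+t\beta C+(1-t)kD(y)=\kappa\,(C+D(y)).
\]
As in \cite{BS}, an optimal one-policy solution is found by solving the deterministic problem with $\xi_j=\bar c_j+(\Delta_j-\theta)_+$ for each $\theta\in\{0,\Delta_1,\dots,\Delta_n\}$.

For hardness, take a SAT formula and put $n=k$, $d=0$, $\bar c=\1$, $\Delta=\beta\1$ and $\Gamma=1$. A first-stage decision consists of a truth assignment and an index $j\in[k]$. If the assignment is satisfying, all $k$ unit vectors are feasible policies. Otherwise only the $j$-th one is. The deterministic problem is solved by choosing a smallest entry of $\xi$. However, $\adapt(k)$ equals $1+\beta/k$ if the formula is satisfiable and $1+\beta$ if it is not.
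\end{proof}

\section{Conclusion}\label{sec:concl}
Under budgeted uncertainty with bounded relative deviations, the number of prepared solutions should be compared with $\beta\Gamma$ rather than with the dimension. Once $k$ is large on this scale, the largest-weights heuristic is nearly optimal, which agrees with the experiments in \cite{Kurtz}. For unrestricted budgets the optimal ratio is $\rho_k(\beta)$, and it grows with $k$. Allowing more solutions therefore does not by itself make the problem easier to approximate.

Our lower bounds use budgets proportional to $n$ and specially constructed deterministic problems. They rule out better general methods, but they leave room for better ratios on particular structures such as shortest paths or spanning trees. The optimal ratio as a joint function of $\beta$ and $\Gamma/k$ also remains open, and we have not tested Algorithm~\ref{alg:round} computationally.

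\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:rho}}
\begin{proof}
For $t\ge0$ we have $\psi_k(t)=\max_{r\in[k+1]}\E[B_k-t;B_k\ge r]$. The inequality $t\ge\rho_k(\beta)$ is equivalent to $t\ge1+\beta\psi_k(t)$, and hence to
\[
t\,(1+\beta\Pr[B_k\ge r])\ge1+\beta\,\E[B_k;B_k\ge r]\qquad\text{for all }r\in[k+1].
\]
The condition for $r=k+1$ reads $t\ge1$ and is implied by the others. This proves \eqref{eq:max}.

Apply Lemma~\ref{lem:binomial} to $B_k$, viewed as a sum of $k+1$ variables of which one is zero. This gives $\psi_k\le\psi_{k+1}$ on $\R_+$, and so $\rho_k\le\rho_{k+1}$. Since $\psi_k(t)=1-t+\E(t-B_k)_+$, the Poisson limit theorem gives $\psi_k\to\psi_\infty$ pointwise. Hence $\rho_k\le\rho_\infty$, and
\[
\rho_\infty-\rho_k=\beta\big(\psi_\infty(\rho_\infty)-\psi_k(\rho_k)\big)\le\beta\big(\psi_\infty(\rho_\infty)-\psi_k(\rho_\infty)\big)\to0 .
\]
Finally, $\psi_\infty(t)=\frac1e-(t-1)(1-\frac2e)$ on $[1,2]$. Solving \eqref{eq:rho} with this expression gives $1+\beta/(e+(e-2)\beta)$, which lies in $[1,2]$ for $\beta\le9$.
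\end{proof}

\end{document}
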